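# Threshold Search With Few QoS Violations in HetNets: Tight Bounds on the Convergence Time

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Threshold Search procedure of Ayala-Romero, Alcaraz, Zanella and Zorzi learns the traffic level at which each of $K$ network controls stops meeting a Quality of Service (QoS) target. Its analysis bounds the learning time, but not the number of QoS violations. We determine the optimal learning time when each control may cause at most $f$ violations. We assume noiseless feedback, $n$ possible thresholds, i.i.d. traffic levels of equal probability $p$, and the option to skip a stage safely. For worst-case thresholds, the optimal expected time is $\Theta((K+n^{1/(2^f-1)})/p)$. For independent uniform thresholds, we find it up to absolute constants for all $n$, $K$ and $f\le\log_2 n$. When moreover $f$ is fixed and $K$ grows as a power of $n$, there are $f+1$ regimes, and we find the exact leading constant in the interior of each. In contrast, on evenly spaced thresholds, every strategy covered by the original analysis causes at least $\ln(n/K^2)-O(1)$ expected violations per control.**

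***Index Terms*— Online learning, heterogeneous networks, threshold search, egg dropping, lower bounds.**

## I. Introduction

A heterogeneous network (HetNet) can save energy by switching off small cells, provided that the remaining ones can carry the load. The BRETS algorithm [1] learns when this is so. Each of its $K$ controls meets the QoS target only below an unknown traffic threshold. At each stage the controller observes the traffic, tries one control, and learns on which side of that threshold the traffic lies. Lemma 1 of [1] bounds the expected time to find all thresholds by $3K/(2p)$, where $p$ is the smallest probability of a traffic level.

A failed trial degrades the service of real users, so an operator will want to limit the number of failures. This slows learning in two ways. A cautious controller must *wait* for traffic slightly above a level known to be safe. It also needs more trials, so the controls *compete* for stages. This paper quantifies both effects.

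For noiseless feedback, equiprobable i.i.d. traffic levels and safe skipping, the contributions are:

- Matching lower and upper bounds on the convergence time with at most $f$ violations per control (Theorem 1). In particular, $\lceil\log_2(1+\ln n/\ln 2K)\rceil$ violations per control suffice to retain an $O(K/p)$ bound.
- The exact asymptotic optimum for independent uniform thresholds, fixed $f$ and $K=n^{a+o(1)}$, for all $a>0$ except $f$ transition values (Theorem 2).
- An example on which every strategy in the class analyzed in [1] causes at least $\ln(n/K^2)-O(1)$ expected violations per control (Theorem 3).

Section II reviews earlier work and Section III gives the model. Section IV describes two policies, Section V states the results, and Section VI evaluates them in examples. Section VII concludes. The proofs are in the appendices.

## II. Related Work

Finding one threshold with $f$ failures and freely chosen test levels is the egg-dropping problem [2], which takes about $(f!\,n)^{1/f}$ tests for fixed $f$. Recent work concerns computing its exact solution [3]. Kleinberg and Leighton [4] find a buyer's valuation with $O(\log\log n)$ rejected prices by repeatedly squaring the step size. Our first policy uses step sizes of this doubly exponential kind.

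Sabato, Sarwate and Srebro [5] study active learning in which only negative labels are costly. They observe that one such label suffices for a noiseless threshold when all sample points are available at once. Sabato and Hess [6] bound the stream length needed to emulate pool-based algorithms. To our knowledge, no earlier work gives the optimal stream length under a failure budget, or treats many such searches sharing one stream. Table I compares the settings.

**TABLE I. Closest earlier work**

| | [2]–[4] | [5] | [6] | [1] | This paper |
|---|---|---|---|---|---|
| Test levels | chosen | pool | stream | stream | stream |
| Competing searches | no | no | no | yes | yes |
| Failures limited or charged | yes | yes | no | no | yes |

Several tools come from elsewhere. These are the lattice-path description of queues in series [7], random starting delays [8], and the moving acceptance window used to select increasing subsequences online [9]. The sharp lower bound combines pricing of a shared resource [10] with a direct product argument of the kind known for decision trees [11].

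## III. System Description and Problem Formulation

### A. System Model

We use the discrete model of [1, Sec. V]. The traffic levels are $0,\dots,n$, with $n\ge2$, and control $u$ has a threshold $\theta_u\in\{1,\dots,n\}$. At each stage an i.i.d. level $v$ is revealed. Unless stated otherwise, each of the levels $1,\dots,n-1$ has probability $p$.

The controller then *tests* one control or *skips* the stage. A test of $u$ is a *pass* if $v<\theta_u$ and a *violation* otherwise. A skip gives no information and causes no violation. It represents a safe default configuration.

The *candidates* for $\theta_u$ form an interval $(l_u,h_u]$, initially $(0,n]$. We consider only informative tests, those with $l_u<v<h_u$, and call $v-l_u$ the *step* of the test. A control is *identified* when one candidate remains. Let $T$ be the number of stages until all controls are identified.

*Definition 1:* An *$f$-policy* is a possibly randomized policy that never tests a control which has already caused $f$ violations. Following [1], a policy is *appropriate* if it makes an informative test whenever one is available.

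### B. Objective

Let $\tau_{\rm wc}$ be the infimum of $p\max_\theta E[T]$ over $f$-policies. Let $\tau_{\rm av}$ be the infimum of $pE[T]$ when the thresholds are independent and uniform. In that case, given the history, they remain independent and uniform on their candidate sets.

We place the stages at the points of a Poisson process of rate $1/p$, which a policy can simulate. The levels $1,\dots,n-1$ then arrive as independent Poisson processes of rate 1. By Wald's identity, the completion time $\tau$ on this clock satisfies $E[\tau]=pE[T]$. All times below refer to this clock.

### C. Regimes

Put $\rho=K/n$, $d_i=2^i-1$, and

$$\kappa_0=\kappa_1=1,\qquad \kappa_i=\frac{\kappa_{i-1}^2}{2d_i}\quad(i\ge2).$$

For fixed $f$, let $a_{-1}=\infty$ and

$$a_j=1-\frac{d_j}{d_j+(f-j)2^j},\qquad 0\le j\le f,$$

so that $1=a_0>\dots>a_f=0$. *Regime $j$* is the limit $n\to\infty$ with $K=n^{a+o(1)}$ for a fixed $a\in(a_j,a_{j-1})$. In this regime we write $g=f-j$ and $d=d_j$, and define $m$ by

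$$m^{d+g}=\frac{g!\,n}{\kappa_j}\Big[\Big(1+\frac dg\Big)\rho\Big]^g. \tag{1}$$

The last factor is read as 1 if $g=0$.

Thus $m=n^{b+o(1)}$ with $b=(1+(a-1)g)/(d+g)$. For $g\ge1$, the condition $a>a_j$ rearranges to $db>1-a$. For $j\ge1$, the condition $a<a_{j-1}$ rearranges to $d_{j-1}b<1-a$. Also $n/m^d\asymp(m/\rho)^g$, where $\asymp$ denotes equality up to constant factors. Hence, for some $\gamma>0$ and all large $n$,

$$m\ge n^\gamma;\qquad \rho m^{d_{j-1}}\le n^{-\gamma}\ \text{ if } j\ge1;\qquad \min\{\rho m^d,\ n/m^d\}\ge n^\gamma\ \text{ if } g\ge1. \tag{2}$$

## IV. Proposed Scheme

### A. Layered Scan

The parameters are integers $M\ge1$ and $B\ge2$, with $B=\infty$ allowed. Set

$$b_i=\min\{2M^{2^{i-1}},B\},\qquad s_0=1,\qquad s_i=b_is_{i-1}.$$

The parameters will be chosen so that $s_f\ge n$. The policy runs phases $i=f,\dots,1$ as follows.

1. Divide the levels into *windows* $(qs_{i-1},(q+1)s_{i-1}]$.
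2. Group the controls by $\lfloor l_u/2s_i\rfloor$. Process all even groups concurrently, and then all odd groups.
3. Each control visits, in increasing order, the windows contained in its interval $(l_u,h_u)$. It is tested once in each, and leaves the phase at its first violation or after its last window.
4. An arrival in a window goes to the lowest-numbered control waiting there.

A control has at most one violation per phase. After phase $i$, the interval $(l_u,h_u)$ contains no whole window, so $h_u-l_u\le2s_{i-1}-1$. All controls are therefore identified after phase 1.

### B. Coarse and Fine Search

This policy is designed for regime $j$. Each control spends up to $g$ violations in a coarse search, whose speed is limited by competition. It spends up to $j$ in a fine search, whose speed is limited by waiting.

Fix $\varepsilon>0$ and a large integer $N$. Put $\delta=1/N$ and $D=(1+\varepsilon)m$, and divide $[0,D]$ into $N$ epochs of length $\Delta=D/N$. *Epoch $r$* is the one followed by $r$ further epochs. Define $w_0(r)=1$ and

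$$w_i(r)=\sum_{r'=0}^{r-1}\Big\lfloor(1-\delta)\Delta\binom{w_{i-1}(r')+1}{2}\Big\rfloor. \tag{3}$$

Controls in the fine search belong to classes $0,\dots,j$. The policy maintains the following invariant.

**(I)** When $r$ epochs remain, a control of class $i$ has at least $i$ violations left and at most $w_i(r)$ candidates.

If $g=0$, all controls start in class $f$. Otherwise they enter class $j$ after their coarse search. When several controls want an arrival, lower classes have priority and the coarse search comes last.

*1) Fine search for class $i\ge1$ in epoch $r$:* Let $w=w_{i-1}(r)$. If $w=0$, then $w_i(r+1)=0$ and the class is empty. Otherwise put $A=w\lceil n^{\gamma/2}\rceil$. Divide the levels into *segments* $[qA,(q+1)A)$, and the epoch into rounds of length $(1+\delta/2)A/\binom{w+1}2$.

In round $k$, each segment $q\equiv k\pmod 2$ is lent to one control whose $l_u$ lies in it, if there is one. A control that crossed segment $q-1$ in the previous round has precedence. While $l_u$ is in the segment, the holder accepts every arrival in its window $(l_u,l_u+w]$. The windows of different holders in a class are disjoint.

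As soon as $h_u-l_u\le w$, and in particular after a violation, the control stops. It joins class $i-1$ for the next epoch.

*2) Coarse search in epoch $r$, for $g\ge1$:* Let $w=w_j(r)$. If $w>0$, take a batch of up to

$$K_r=\big\lfloor(1-C_0\delta)\,n\Delta\,(w/(g!\,n))^{1/g}\big\rfloor \tag{4}$$

untested controls, where $C_0$ is a large constant independent of $N$. Let $(c,\sigma)=(1,1)$ if $j=0$, and $(c,\sigma)=(\lfloor\delta w\rfloor,N-1)$ otherwise. Divide the integers into *cells* $(qc,(q+1)c]$, and put

$$R=\big\lceil(g!\,n/(\sigma c))^{1/g}\big\rceil,\qquad S=\binom{R+g-1}{g-1}.$$

Each control draws an independent uniform offset modulo $\sigma S$. Its *marked* cells have index congruent to the offset modulo $\sigma$, and its *boundary* cells have index congruent to it modulo $\sigma S$. Testing a cell means testing any one level in it. A cell containing a level outside $\{1,\dots,n-1\}$ is treated as tested at that level, where the answer is known.

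The control tests boundary cells upward, starting from the last one of negative index, until a violation occurs. This leaves $S$ gaps between marked cells. It searches them with the binary tree whose branches end after $g-1$ violations or $R$ passes. The leaves of this tree correspond to compositions of $R$ into $g$ nonnegative parts, the last part counting unused passes. Hence there are $S$ leaves and, by symmetry of the parts, their mean depth is at most

$$R(g-1)/g+g. \tag{5}$$

The whole plan uses $O(R)$ tests and at most $g$ violations. It leaves at most $(\sigma+1)c-1\le w$ candidates.

To schedule the plans, divide the epoch into $Q=\lceil Rn^{\gamma/2}\rceil$ equal rounds. Each control starts in an independent uniform round among the first $Q-O(R)$, and executes one test of its plan per round.

*3) Fallback:* The schedule is abandoned if a round ends with an unserved request, or with a holder that has neither stopped nor crossed its segment. It is also abandoned if (I) fails, or at time $D$. Any unidentified controls are then scanned one at a time with steps of size 1. Each of them still has a violation available, so this is an $f$-policy. The scan takes expected time at most $Kn$.

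## V. Algorithm Analysis

### A. Order of the Convergence Time

**Theorem 1:** With absolute implied constants, for all $n\ge2$ and $K,f\ge1$,

$$\tau_{\rm wc}\asymp K+n^{1/(2^f-1)}. \tag{6}$$

If also $f\le\log_2n$, then

$$\tau_{\rm av}\asymp\ln(2K)+\max_{0\le j\le f}\big[n\,(fK/n)^{f-j}\big]^{1/(2^j-1+f-j)}. \tag{7}$$

Layered Scan attains both upper bounds, even if the level probabilities are unknown, unequal, and only bounded below by $p$.

*Proof:* See Appendix A.

For $f=\lceil\log_2(1+\ln n/\ln2K)\rceil$ we have $n^{1/d_f}\le2K$, so $E[T]=O(K/p)$. For $K=\lceil n^a\rceil$ and fixed $f$, a worst-case bound $O(K/p)$ is attainable if and only if $2^f-1\ge1/a$.

### B. Exact Asymptotics

**Theorem 2:** Fix $f\ge1$ and $0\le j\le f$. In regime $j$, we have $\tau_{\rm av}=(1+o(1))\,m$, with $m$ given by (1). Moreover, for independent uniform thresholds and every $\varepsilon>0$, $P(\tau\le(1-\varepsilon)m)\to0$ uniformly over all $f$-policies.

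*Proof:* See Appendices B and C.

### C. Violations of Appropriate Policies

**Theorem 3:** Let $n\ge2K^2$ and $\theta_u=1+(u-1)\lfloor(n-1)/K\rfloor$ for $u=1,\dots,K$. Every appropriate policy causes at least $K(\ln(n/K^2)-C)$ violations in expectation, where $C$ is an absolute constant.

*Proof:* See Appendix D.

This covers both index policies of [1] when their exploration budget is unlimited, as in the analysis given there.

## VI. Numerical Examples

Table II evaluates (1) for $f\le3$. No simulation is involved.

**TABLE II. Asymptotic value of $\tau_{\rm av}$ for $K=n^{a+o(1)}$**

| $f$ | Range of $a$ | $\tau_{\rm av}\sim$ |
|---|---|---|
| 1 | $(0,1)$ | $n$ |
| 1 | $(1,\infty)$ | $K$ |
| 2 | $(0,2/3)$ | $(6n)^{1/3}$ |
| 2 | $(2/3,1)$ | $(2K)^{1/2}$ |
| 2 | $(1,\infty)$ | $(2n)^{1/2}K/n$ |
| 3 | $(0,4/7)$ | $(504n)^{1/7}$ |
| 3 | $(4/7,4/5)$ | $(24K)^{1/4}$ |
| 3 | $(4/5,1)$ | $(9K^2/(2n))^{1/3}$ |
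| 3 | $(1,\infty)$ | $(6n)^{1/3}K/n$ |

For a worst-case comparison, take $n=K^3$. An appropriate policy can be forced to cause $\ln K-O(1)$ violations per control. Two violations per control already give time $O(K/p)$, whereas one requires $\Theta(K^3/p)$.

## VII. Conclusion

In the model considered, the worst-case order $K/p$ of [1] cannot be reduced. It can, however, be kept with a constant number of violations per control whenever $n$ is polynomial in $K$, and Theorem 1 identifies that number. For random thresholds, Theorem 2 gives the exact first-order cost of a fixed violation budget away from the transition values. We have not determined the constants at those values. Noisy feedback and correlated traffic also remain open.

## Appendix A: Proof of Theorem 1

### Upper bounds

Consider one group in phase $i$, with $k$ controls, and put $s=s_{i-1}$. Each control has at most $2s_i$ candidates. The candidate sets of group $q$ therefore lie in $(2qs_i,(2q+4)s_i]$. The group uses $b\le4b_i$ windows, and groups of equal parity use disjoint windows.

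Let $Z(x,y)$ be the time, measured from the group's start, at which its first $x$ controls have no further need of its first $y$ windows. Then $Z(x,y)$ is at most the time of the first arrival in window $y$ after $\max\{Z(x-1,y),Z(x,y-1)\}$.

Unrolling this recursion bounds $Z(k,b)$ by a maximum over at most $2^{k+b}$ lattice paths. The time along a fixed path is a sum of at most $k+b$ independent exponential variables of rate at least $s$. Hence $E[e^{sZ(k,b)/2}]\le4^{k+b}$.

Let $k_i$ be the largest number of thresholds in an interval $(2qs_i,(2q+4)s_i]$. Summing the exponential moments over at most $K$ groups and applying Jensen's inequality gives

$$E[\tau]=O\Big(\sum_{i=1}^f\frac{E[k_i]+b_i+\ln K}{s_{i-1}}\Big). \tag{8}$$

The indices with $b_i=2M^{2^{i-1}}$ form an initial segment $1,\dots,j$, possibly empty, on which $s_i=2^iM^{d_i}$. Thus $b_i/s_{i-1}\le4M/2^i$ for $i\le j+1$, and the ratio at least halves at each later index. Consequently

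$$\sum_i\frac{b_i}{s_{i-1}}\le4M,\qquad\sum_i\frac1{s_{i-1}}\le2,\qquad s_f\ge M^{d_j}B^{f-j}.$$

For (6), take $M=\lceil n^{1/d_f}\rceil$ and $B=\infty$, and use $k_i\le K$.

For (7), let $M$ be the ceiling of the maximum in (7), and let $B=\lceil M/(f\rho)\rceil$. Then $s_f\ge n$. The term $j=0$ gives $M/(f\rho)\ge n^{1/f}\ge2$, so $B\ge2$ and $f\rho B\le2M$.

The counts defining $k_i$ are binomial, with means $\nu_q\le4\rho s_i$ that sum to at most $2K$. Therefore

$$E[e^{k_i}]\le1+\sum_q(e^{2\nu_q}-1)\le1+4Ke^{8\rho s_i},$$

and $E[k_i]=O(\rho s_i+\ln2K)$. Since $\sum_i\rho b_i\le2M$, (8) is $O(M+\ln2K)$.

### Lower bounds

Take independent uniform thresholds and an $f$-policy with $t=E[\tau]<\infty$.

*Lemma 1:* Suppose that at a stopping time no later than $\tau$, a given control has $L$ candidates, and is either identified or has $j\ge1$ violations left. Then $E[L^{1/d_j}]\le1+4t$.

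*Proof:* Give the control potential $L^{1/d_i}$ when it has $L$ candidates and $i$ violations left, and potential 1 once it is identified. It suffices to show that the potential decreases at expected rate at most 4.

If $i=1$, only steps of size 1 occur, since a larger step could prevent completion. Such a step lowers the potential by at most 2 in expectation.

If $i\ge2$, put $\alpha=1/d_i$. By Bernoulli's inequality, a step $x$ lowers the potential in expectation by

$$L^\alpha-\frac xLx^{1/d_{i-1}}-\Big(1-\frac xL\Big)^{1+\alpha}L^\alpha\le\frac xL\big[(1+\alpha)L^\alpha-x^{1/d_{i-1}}\big].$$

This is positive only if $x\le\sqrt e\,L^{\alpha d_{i-1}}$. Each step size arrives at rate at most 1, so the total rate is at most $(1+\alpha)L^{\alpha-1}\cdot eL^{2\alpha d_{i-1}}=(1+\alpha)e<4$. □

At time 0 the lemma gives $n^{1/d_f}\le1+4t$. If all thresholds equal 1, level 1 must arrive $K$ times, so $\tau_{\rm wc}\ge K$. Since $\tau_{\rm wc}\ge\tau_{\rm av}$, (6) follows.

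We turn to (7). Control $u$ must be tested at level $\min\{\theta_u,n-1\}$. For the first $k=\min\{K,n\}$ controls, the number $V\le k$ of distinct such levels has mean at least $k/4$. Waiting for all of them takes expected time at least $E[\ln(1+V)]\ge\frac14\ln(1+k)$, by concavity. The expected number of tests is at most $nt$, so also $t\ge K/n$. Together these give $t=\Omega(\ln2K)$.

Some control $u$ receives at most $\beta=t/\rho$ tests in expectation. Let $\omega$ consist of the traffic, the policy's randomness and the other thresholds. Given $\omega$, the answers for $u$ form a prefix code for $\theta_u$. Hence $\beta\ge\log_2n\ge f$.

Fix $j<f$ and put $g=f-j$. Stop when $u$ has its $g$-th violation or is identified. Let $Y$ be its answers so far, and $L$ its number of candidates. With $H$ denoting entropy,

$$\ln n=H(Y\mid\omega)+E[\ln L].$$

Given $\omega$, the string $Y$ is determined by its $g$ run lengths of passes, padded with zeros. Their means sum to at most $\beta$. A nonnegative integer variable of mean $x$ has entropy at most $\ln(e(1+x))$. By concavity, $H(Y\mid\omega)\le g\ln(2e\beta/g)$.

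If $j\ge1$, Lemma 1 and Jensen's inequality give $E[\ln L]\le d_j\ln(1+4t)$. If $j=0$, then $L=1$. Using $(f/g)^g\le e^j\le e^{d_j}$, we obtain

$$n(f\rho)^g\le\big(e(1+4t)\big)^{d_j}(2et)^g.$$

Since $t=\Omega(1)$, every term of the maximum in (7) with $j<f$ is $O(t)$. The term $j=f$ was bounded above. □

## Appendix B: Lower Bound in Theorem 2

When there is a single control, we run the policy for all candidate thresholds with the same traffic and randomness. The runs form a tree that branches on the answers.

*Lemma 2:* For every $j\ge0$ and $\delta>0$ there is a constant $C$ with the following property. Suppose that a single control has $L$ candidates and $j$ violations left. If a policy leaves an expected number $F$ of the candidates unidentified after time $r$, then

$$L\le(1+\delta)\kappa_j(r+C)^{d_j}+CF.$$

*Proof:* For $j=0$ we have $L\le1+F$. Assume the statement for $j-1$, with a small $\delta'$ and a large $C'$, and put $w(s)=(1+\delta')\kappa_{j-1}(s+C')^{d_{j-1}}$.

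Follow the branch on which all tests pass. A step $x$, made with time $s$ remaining, splits off $x$ candidates that have $j-1$ violations left. If several candidates remain at the end of the branch, all of them are unidentified.

Call a step *long* if $x>(1+\delta')w(s)$. Then $x\le(1+1/\delta')(x-w(s))$. By induction, $x-w(s)$ is at most $C'$ times the conditional expected number of unidentified candidates in that piece. The long steps and the final remainder thus account for at most $1+O(F)$ candidates in expectation.

Each step size arrives at rate at most 1. The other steps therefore have expected total at most

$$\int_0^r\sum_{1\le x\le(1+\delta')w(s)}x\;ds.$$

For $j=1$ this equals $r$. For $j\ge2$ and large $C'$, the integrand is at most $(1+\delta')^3w(s)^2/2$, so the integral is at most $(1+\delta')^5\kappa_j(r+C')^{d_j}$. Choosing $\delta'$ small and $C$ large completes the induction. □

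Now fix a deadline $D$, and charge a price for each test. The price is nonnegative and depends only on the level and, continuously, on the time. Let $X_u$ be the total paid by control $u$ by time $D$, and let $S_u$ indicate that $u$ is identified by then.

*Lemma 3:* Let $\eta\ge0$, and let $G$ be the supremum of $E[Se^{-\eta X}]$ over $f$-policies for one control with a uniform threshold. For independent uniform thresholds, every $f$-policy satisfies $E[\prod_uS_ue^{-\eta X_u}]\le G^K$.

*Proof:* The state $x$ of a control consists of its candidate set and remaining budget. Define $G(x,t)$ by the finite system of differential equations

$$-\partial_tG(x,t)=\sum_v\big(G^v(x,t)-G(x,t)\big)^+,\qquad G(x,D)=\mathbf 1\{x\text{ is identified}\}.$$

The sum runs over permitted tests. Here $G^v$ is the expected value of $G$ after a test at $v$, multiplied by $e^{-\eta\cdot\text{price}}$. For the single-control policy that tests whenever $G^v>G$, the process $e^{-\eta X(t)}G(x(t),t)$ is a martingale. The initial value is therefore at most $G$.

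For $K$ controls, consider $\prod_ue^{-\eta X_u(t)}G(x_u(t),t)$. Between arrivals it decreases at a rate equal to the sum, over all pairs $(u,v)$, of the positive part of the expected gain from testing $u$ at $v$. An arrival at $v$ is used for at most one $u$, so the expected rate of gain from arrivals is no larger. The product is thus a bounded supermartingale. □

Set $D=(1-\varepsilon)m$, and let $\delta>0$ be small in terms of $\varepsilon$ and $f$.

If $g=0$, then $\kappa_fm^{d}=n$. By Lemma 2, a single control misses the deadline with probability at least a positive constant. Lemma 3 with $\eta=0$ gives $P(\tau\le D)\le e^{-\Omega(K)}\to0$.

Assume from now on that $g\ge1$. With $C$ from Lemma 2, define

$$W(t)=(1+\delta)\kappa_j(D-t+C)^d,\qquad\mu(t)=W(t)^{1/g},\qquad\mu_0=\mu(0).$$

We enlarge $C$ so that $W\ge1$ on $[0,D]$. Let $n'=\lceil\delta n\rceil$. A test at time $t$ costs $\mu(t)$ if its level is below $n'$, and is free otherwise. Only low levels are priced because nearly all controls must cross them.

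Define $z$ by $(z+g\mu_0)^g/g!=n-n'$. By (2), $\mu_0=o(z)$ and $z\sim((1-\delta)g!\,n)^{1/g}$.

*Lemma 4:* A single-control $f$-policy that misses the deadline with probability at most $\zeta$ has $E[X]\ge(\delta-(1+C)\zeta)z-\mu_0$.

*Proof:* Stop the policy at time $D$, and give each candidate a weight. Unidentified candidates have weight 0. An identified candidate whose $g$-th violation occurs at time $t$ and leaves $L$ candidates has weight $\min\{1,W(t)/L\}$. All others have weight 1.

Apply Lemma 2 at each node reached by a $g$-th violation. These nodes have disjoint candidate sets, so the expected sum of $(L-W(t))^+$ over them is at most $C\zeta n$. The candidates in $(0,n']$ therefore have expected total weight at least

$$n'-(1+C)\zeta n. \tag{9}$$

Fix the traffic and the policy's randomness. Consider a node reached at time $t$ by the $(g-i)$-th violation, where $0\le i<g$. We claim that, for $y\ge0$, its candidates in $(0,n']$ that subsequently pay at most $y$ have total weight at most

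$$\mu(t)^{g-i}P_i(y),\qquad\text{where } P_i(y)=(y+i\mu_0)^i/i!. \tag{10}$$

For $i=0$ this follows from the definition of the weights. For $i\ge1$, follow the passing branch from the node until its first free test or its end. Let $\mu_1,\mu_2,\ldots\le\mu(t)$ be the prices paid along it, and put $y_k=y-\mu_1-\dots-\mu_k$. The piece split off by the $k$-th test contributes nothing if $y_k<0$. Otherwise, by induction, it contributes at most $\mu(t)^{g-i}\mu_kP_{i-1}(y_k)$.

A free test is a violation for all remaining candidates in $(0,n']$. If there is no free test, these candidates have total weight at most $1\le P_{i-1}(y)$. In both cases they contribute at most $\mu(t)^{g-i}\mu_0P_{i-1}(y)$. Since $P_{i-1}$ is nondecreasing,

$$\sum_{k\ge1:\,y_k\ge0}\mu_kP_{i-1}(y_k)+\mu_0P_{i-1}(y)\le\int_0^{y+\mu_0}P_{i-1}\le P_i(y).$$

This proves (10).

Now follow the passing branch from the root in the same way, and let $\Pi$ be the total price paid along it. Each of the $n-n'$ candidates above $n'$ pays at least $\Pi$. Each candidate in $(0,n']$ of positive weight is split off by a paid test on this branch or by its first free test.

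Let $X_\theta$ be the total paid by candidate $\theta$. For a piece split off at time $t$, integrating (10) with $i=g-1$ over $y\in[0,z]$ gives

$$\sum_{\theta\le n'\text{ in the piece}}\text{weight}(\theta)\,(z-X_\theta)\le\mu(t)P_g(z)=\mu(t)(n-n').$$

Summing over the pieces,

$$z\sum_{\theta\le n'}\text{weight}(\theta)\le\sum_{\theta\le n'}X_\theta+(n-n')(\Pi+\mu_0)\le\sum_{\theta=1}^nX_\theta+n\mu_0.$$

Take expectations, divide by $n$, and use (9). □

From here on, divide all prices by $z$, so that each is at most 1 for large $n$. Put $\zeta=\delta^2/(1+C)$. By Lemma 4, failure probability at most $\zeta$ forces $E[X]\ge\delta-2\delta^2$ for large $n$. We claim that, for a sufficiently small constant $\eta>0$,

$$G\le e^{-\eta(\delta-3\delta^2)}. \tag{11}$$

A policy with failure probability above $\zeta/2$ has value at most $1-\zeta/2$, which satisfies this bound. Given any other policy, stop it once its payment reaches $2/\zeta$, and let $X'\le\min\{X,\,2/\zeta+1\}$ be the resulting payment. If $E[X']<1$, Markov's inequality shows that the stopped policy fails with probability at most $\zeta$. So in all cases $E[X']\ge\delta-2\delta^2$, and

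$$E[Se^{-\eta X}]\le1-\eta(\delta-2\delta^2)+\eta^2(2/\zeta+1)^2.$$

This proves (11).

Finally, $\sum_uX_u$ is at most the total price $Z$ of all arrivals at levels $1,\dots,n'-1$ before time $D$. Equation (1) is equivalent to

$$\int_0^m(\kappa_js^d)^{1/g}ds=(g!\,n)^{1/g}\rho. \tag{12}$$

Therefore, for small $\delta$ and large $n$,

$$E[Z]=\frac{n'-1}{z}\int_0^D\mu\le(1+o(1))(1-\varepsilon)\frac{1+\delta}{1-\delta}\,\delta K\le(\delta-5\delta^2)K.$$

As $Z$ is a Poisson sum of terms in $[0,1]$, its variance is at most $E[Z]\le K$. Chebyshev's inequality, Lemma 3 and (11) now give

$$P(\tau\le D)\le P\big(Z>(\delta-4\delta^2)K\big)+e^{\eta(\delta-4\delta^2)K}G^K\le\frac1{\delta^4K}+e^{-\eta\delta^2K}\to0.\qquad□$$

## Appendix C: Upper Bound in Theorem 2

We analyze the policy of Section IV-B. Call an event *overwhelming* if it fails with probability $n^{-\omega(1)}$. An intersection of polynomially many such events is overwhelming. Implied constants may depend on $f$, $\varepsilon$ and $N$, except that those in $O(\delta)$ do not depend on $N$.

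We use Bernstein's inequality for martingales [12]. If a martingale starts at 0 and has jumps at most $J$ in absolute value, then the probability that it reaches $x$ while its predictable variance is at most $V$ is at most $\exp(-x^2/(2V+2Jx))$.

*Step 1: All controls are admitted.* By (3), $w_i(r)=0$ for $r<i$, and $w_i(r)\asymp m^{d_i}$ for $i\le r\le N$. As $n\to\infty$, $w_i(r)/D^{d_i}$ tends to $\bar w_i(r)$, where

$$\bar w_0=1,\qquad\bar w_1(r)=(1-\delta)\frac rN,\qquad\bar w_i(r)=\frac{1-\delta}{2N}\sum_{r'<r}\bar w_{i-1}(r')^2\quad(i\ge2).$$

Comparing these sums with integrals gives $\bar w_i(r)=\kappa_i(r/N)^{d_i}+O(\delta)$.

If $g=0$, then $w_f(N)\ge n$ for large $N$ and $n$, so (I) holds initially. If $g\ge1$, then (4) and (12) show that $\sum_rK_r/K$ tends to $(1+\varepsilon)^{1+d/g}>1$ as $n\to\infty$ and then $N\to\infty$. We fix $N$ large enough that the batches cover all controls.

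*Step 2: Priorities cost little.* With overwhelming probability, every interval of $y$ levels contains at most $2\rho y+\ln^2n$ thresholds. We work on this event.

A window of class $i\ge2$ has length $\asymp m^{d_{i-1}}$. By (I), any lower-class control whose window meets it has its threshold within $O(m^{d_{i-1}})$ of it. By (2) there are $O(\ln^2n)$ such controls, and each claims $O(m^{d_{i-2}})$ levels. At every instant, only a fraction $O(\ln^2n/m)=o(1)$ of the window is unavailable. Class 1 is never obstructed.

Similarly, if $j\ge1$, a coarse cell has length $\asymp m^d$ and meets $O(\rho m^d+\ln^2n)$ windows, each of length $O(m^{d_{j-1}})$. By (2), they cover a fraction $o(1)$ of the cell. If $j=0$, there are no such windows.

*Step 3: The fine search preserves (I).* Consider class $i$ in epoch $r$. By Step 2, an active holder accumulates steps at expected rate at least $(1-o(1))\binom{w+1}2$. Over a whole round this amounts to at least $(1+\delta/4)A$. The steps are at most $w$, and the predictable variance over a round is $O(Aw)$. By Bernstein's inequality, the holder stops or crosses its segment except with probability $e^{-\Omega(A/w)}$. Since $A/w\ge n^{\gamma/2}$, this holds for all holders and rounds with overwhelming probability.

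Once a control holds a segment, it therefore holds the next one in every round until it stops. In particular, it holds each segment at most once. Before receiving its first segment, a control is refused only when another control holds that segment. The thresholds of these other controls lie within $O(m^{d_i})$ of the segment. The initial wait is thus $O(\rho m^{d_i}+\ln^2n)$ rounds.

The epoch has $\asymp m^{d_{i-1}+1}n^{-\gamma/2}$ rounds. By (2), the fraction spent waiting is

$$O\big(n^{\gamma/2}(\rho m^{d_{i-1}}+\ln^2n/m)\big)=o(1).$$

A control that does not stop therefore advances by at least $(1-\delta)\Delta\binom{w+1}2\ge w_i(r+1)-w_i(r)$. A control that stops has at most $w=w_{i-1}(r)$ candidates and has used at most one violation. Both cases preserve (I).

*Step 4: All coarse requests are served.* Let $k$ be the cell containing a control's threshold. Tests in lower cells pass and tests in higher cells are violations. The control therefore follows one of two paths. On the *main* path, a test in cell $k$ is a violation. The other path is needed only if $c>1$ and $k$ is marked.

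Fix a cell $q$. It is a boundary cell with probability $1/(\sigma S)=(1+o(1))(c/n)R/g$.

Given $k$, the probability that the main path visits $q$ during the tree search depends only on $q-k$. The sum of these probabilities over all integers $k$ is the mean depth of the tree, because the random offset makes the leaf uniform. Each $k$ has probability at most $c/n$. By (5), the main path visits $q$ with probability at most

$$(1+o(1))\frac cn\Big(\frac Rg+\frac{R(g-1)}g\Big)=(1+o(1))\frac{cR}n.$$

For the other path, both terms acquire a factor of at most $2/\sigma=O(\delta)$. Indeed, a fixed $k$ is marked with probability $1/\sigma$, and its leaf is then still uniform. Given that $q$ is a boundary cell, $k$ is marked with probability at most $1/\sigma+c/n$.

We also have $R\le(1+O(\delta))(g!\,n/w)^{1/g}$. Count the requests on both paths. For a fixed cell and round, the number of requesting controls is then bounded by a sum of independent indicators. By (4) and the random starting rounds, its mean is at most $(1-3\delta)c\Delta/Q$ if $C_0$ is large enough.

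By Step 2, arrivals available to the coarse search occur in the cell at rate at least $(1-o(1))c$. By (2), $c\Delta/Q\asymp\rho m^dn^{-\gamma/2}\ge n^{\gamma/2}$. So, with overwhelming probability, every cell and round has at most $(1-2\delta)c\Delta/Q$ requests and at least $(1-\delta)c\Delta/Q$ available arrivals. Each batch then enters class $j$ satisfying (I).

With overwhelming probability, (I) therefore holds at time $D$. Since $w_i(0)\le1$, all controls are then identified. Including the fallback, $E[\tau]\le(1+\varepsilon)m+Kn\cdot n^{-\omega(1)}$. As $\varepsilon$ is arbitrary, Theorem 2 follows. □

## Appendix D: Proof of Theorem 3

Put $s=\lfloor(n-1)/K\rfloor\ge n/(4K)$, $J_u=\{\theta_u,\dots,\theta_u+s-1\}$, and $t_0=K^2/n$. Let $U_t$ be the set of levels lying in some interval $(l_u,h_u)$ just before time $t$.

An appropriate policy makes tests at rate $|U_t|$, which is nonincreasing. The passes of one control form a strictly increasing subsequence of the arrivals, and its violations form a strictly decreasing one. By time $t$, the expected number of strictly increasing subsequences of length $k$ is at most $(nt)^k/(k!)^2$, and the same holds for decreasing ones. For $t\ge t_0$, the longest monotone subsequence therefore has expected length $O(\sqrt{nt})$. Hence $tE|U_t|=O(K\sqrt{nt})$, and

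$$E\big[\#\{u:J_u\subseteq U_t\}\big]\le E|U_t|/s=O\big(K\sqrt{t_0/t}\big). \tag{13}$$

Call an arrival at $v\in J_u$ a *record* if no level in $[\theta_u,v]$ has arrived before. Then $[\theta_u,v]\subseteq(l_u,h_u)$, so the policy must test some control $u'$. If the test passes, then $u'>u$, and $(l_{u'},h_{u'})$ contained the rest of $J_u$. A record in $J_u$ thus causes a violation unless $J_u\subseteq U_t$.

Let $r_u(t)$ be the current rate of records in $J_u$. For $1\le x\le s$ we have $P(r_u(t)\ge x)=e^{-xt}$, so $E[r_u(t)^2]\le2/t^2$. The expected number of records after time $t_0$ is

$$K\sum_{x=1}^s\frac{e^{-xt_0}}x\ge K\big(\ln(n/K^2)-O(1)\big).$$

By the Cauchy–Schwarz inequality and (13), the expected number of these that occur while $J_u\subseteq U_t$ is at most

$$\int_{t_0}^\infty\frac{\sqrt{2K}}t\cdot O\big(\sqrt K\,(t_0/t)^{1/4}\big)\,dt=O(K).$$

All the other records cause violations. □

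## References

[1] J. A. Ayala-Romero, J. J. Alcaraz, A. Zanella, and M. Zorzi, "Online learning for energy saving and interference coordination in HetNets," *IEEE J. Sel. Areas Commun.*, 2019, doi:10.1109/JSAC.2019.2904362.

[2] M. Boardman, "The egg-drop numbers," *Math. Mag.*, vol. 77, 2004.

[3] K. Papadopoulos, "An $O(\log N)$ time algorithm for the generalized egg dropping problem," arXiv:2602.22870, 2026.

[4] R. Kleinberg and T. Leighton, "The value of knowing a demand curve: Bounds on regret for online posted-price auctions," in *Proc. FOCS*, 2003.

[5] S. Sabato, A. Sarwate, and N. Srebro, "Auditing: Active learning with outcome-dependent query costs," arXiv:1306.2347, 2013.

[6] S. Sabato and T. Hess, "Interactive algorithms: From pool to stream," arXiv:1602.01132, 2016.

[7] P. W. Glynn and W. Whitt, "Departures from many queues in series," *Ann. Appl. Probab.*, vol. 1, 1991.

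[8] F. T. Leighton, B. M. Maggs, and S. B. Rao, "Packet routing and job-shop scheduling in O(congestion + dilation) steps," *Combinatorica*, vol. 14, 1994.

[9] S. M. Samuels and J. M. Steele, "Optimal sequential selection of a monotone sequence from a random sample," *Ann. Probab.*, vol. 9, 1981.

[10] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

[11] N. Nisan, S. Rudich, and M. Saks, "Products and help bits in decision trees," in *Proc. FOCS*, 1994.

[12] S. van de Geer, "Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes," *Ann. Statist.*, vol. 23, 1995.
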